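# A short proof of finite termination of an iterative method for the skew-symmetric solution of the matrix equation $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Yin and Guo gave an iteration for the real matrix equation $AXB=C$ with skew-symmetric unknown $X$. They showed that, in exact arithmetic and from any skew-symmetric initial matrix, it stops after finitely many steps and either solves the equation or detects inconsistency. We give a short proof that examines only the first step. That step is the orthogonal projection onto a hyperplane containing every solution, and the remaining steps are the same algorithm started afresh inside that hyperplane. A single induction on dimension then shows that the iteration stops within $\min(mp,\,n(n-1)/2)$ steps, where $X$ is $n\times n$ and $C$ is $m\times p$. The same induction shows that, if skew-symmetric solutions exist, it stops at the one nearest to the initial matrix. The inconsistency criterion, the least-norm solution and the optimal approximate solution follow in a few lines each.

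*MSC:* 65F10; 15A24

*Keywords:* Iterative method; Finite termination; Skew-symmetric solution; Least-norm solution; Optimal approximate solution

## 1. Introduction

We write $R^{m\times n}$ for the space of real $m\times n$ matrices and $SSR^{n\times n}$ for the space of real skew-symmetric matrices of order $n$. Orthogonality and the norm $\|\cdot\|$ refer to the inner product $\langle Y,Z\rangle=\mathrm{tr}(Z^{\mathrm T}Y)$. For a subspace $V$ of $R^{n\times n}$, the orthogonal projector onto $V$ is $\Pi_V$, and $AVB=\{AZB: Z\in V\}$. All arithmetic is exact.

Fix $A\in R^{m\times n}$, $B\in R^{n\times p}$ and $C\in R^{m\times p}$. Huang, Yin and Guo [7] studied two problems.

**Problem I.** Find $X\in SSR^{n\times n}$ satisfying
$$AXB=C. \tag{1}$$

**Problem II.** Suppose that the solution set $S_E$ of Problem I is nonempty. Given $X_0\in R^{n\times n}$, find $\widehat X\in S_E$ with
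$$\|\widehat X-X_0\|=\min_{X\in S_E}\|X-X_0\|. \tag{2}$$

Peng, Hu and Zhang [9] gave a finite iteration for the symmetric solutions of (1), and [7] gives its skew-symmetric counterpart. The main theorem of [7] states that this iteration solves a consistent Problem I within $\min(mp,n^2)$ steps from any skew-symmetric initial matrix. Its proof establishes pairwise orthogonality of the residuals and of the search directions by a two-stage induction. Another induction excludes breakdown, and a Kronecker product argument identifies the least-norm solution.

The iteration is a form of Craig's method [2], so the theory of conjugate gradients provides shorter proofs. One can prove the orthogonality and conjugacy relations simultaneously, as Hestenes and Stiefel [6] do. One can pass through the bidiagonalization of Golub and Kahan [4], as Paige [8] does. One can also define iterates by minimization problems that involve all earlier residuals, and then derive the short recurrence by expanding in an orthogonal basis. This is done by Ek and Forsgren [3] for positive definite systems and by Brust and Saunders [1] for consistent rectangular systems. In particular, termination within the rank of the operator is known [1], and we do not claim that bound as new.

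The contribution here is the proof. The picture behind it, that each conjugate direction step confines the solution to a plane of one dimension less, is due to Hestenes and Stiefel [6]; see also [5]. We apply the induction hypothesis to *the same short recurrence, restarted in the smaller plane*, and that hypothesis itself shows that restarting changes nothing. We have not seen this argument elsewhere. It needs no pairwise orthogonality lemma, Krylov spaces, bidiagonalization or basis expansion. Termination, absence of breakdown in the consistent case and minimality all come from one induction. No result from the cited papers is used.

Section 2 gives this induction and deduces Theorems 2.1–2.3 of [7], under the same numbers. Section 3 treats Problem II, and Section 4 contains small exact examples.

## 2. The solution of Problem I

We state the iteration for an arbitrary subspace, since the subspace changes in the induction.

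**Algorithm 2.1** (the run on a subspace $V\subseteq R^{n\times n}$ from a matrix $X_1\in R^{n\times n}$). Begin with $k=1$.

*Step* 1: Put $R_k=C-AX_kB$, $P_k=A^{\mathrm T}R_kB^{\mathrm T}$ and
$$Q_k=\Pi_VP_k-\frac{\langle P_k,Q_{k-1}\rangle}{\|Q_{k-1}\|^2}\,Q_{k-1}, \tag{3}$$
where the last term is omitted for $k=1$.

*Step* 2: If $Q_k=\mathbf 0$, stop. Otherwise put
$$X_{k+1}=X_k+\frac{\|R_k\|^2}{\|Q_k\|^2}\,Q_k,$$
increase $k$ by one and return to Step 1.

By construction $Q_k\in V$ and $X_k\in X_1+V$. We count each update of $X_k$ as one iteration step.

For $V=SSR^{n\times n}$ and $X_1\in V$, this is exactly Algorithm 2.1 of [7]. Indeed, $\Pi_VP=(P-P^{\mathrm T})/2$, and $-\langle P,Q\rangle=\mathrm{tr}(PQ)$ for skew-symmetric $Q$. The stopping test of [7] also includes $R_k=\mathbf 0$, but that implies $Q_k=\mathbf 0$.

**Lemma 2.1.** *Let $V$ be a subspace of $R^{n\times n}$, let $X_1\in R^{n\times n}$, and put $S=\{X\in X_1+V: AXB=C\}$. The run on $V$ from $X_1$ has the following properties.*

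(a) *It stops at an index $t\leqslant 1+\dim AVB$.*

(b) *$R_k\perp R_1$ for $1<k\leqslant t$.*

(c) *If $S$ is nonempty, then $X_t$ is the unique point of $S$ nearest to $X_1$.*

**Proof.** We use strong induction on $\dim AVB$. For $Z\in V$,
$$\langle AZB,R_1\rangle=\langle Z,P_1\rangle=\langle Z,Q_1\rangle. \tag{4}$$
Taking $Z=X-X_1$ gives
$$\langle C-AXB,\,R_1\rangle=\|R_1\|^2-\langle X-X_1,\,Q_1\rangle\qquad(X\in X_1+V). \tag{5}$$

If $Q_1=\mathbf 0$, then $t=1$, so (a) and (b) hold. Substituting any $X\in S$ in (5) gives $R_1=\mathbf 0$, so (c) holds too.

Suppose $Q_1\ne\mathbf 0$. Then $R_1\neq\mathbf 0$, so $X_2-X_1$ is a nonzero multiple of $Q_1$. Put $W=\{Z\in V: Z\perp Q_1\}$. By the definition of $X_2$, the right side of (5) equals $\langle X_2-X,Q_1\rangle$. Hence
$$X_2+W=\{X\in X_1+V:\ C-AXB\perp R_1\}\supseteq S. \tag{6}$$

By (4), $R_1$ is orthogonal to $AWB$ but not to $AQ_1B$. Thus $\dim AWB<\dim AVB$; in particular, this case does not occur when $\dim AVB=0$. The induction hypothesis therefore applies to the run on $W$ from $X_2$. Mark the matrices of this new run with primes and number them from 2, so that $X_2'=X_2$, $R_2'=R_2$ and $P_2'=P_2$.

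*We claim that the new run is the remainder of the original run.* For $k\geqslant3$, the residual $R_k'$ is orthogonal to $R_1$ by (6), and to $R_2$ by (b) for the new run. So
$$\langle P_k',\,X_2-X_1\rangle=\langle R_k',\,R_1-R_2\rangle=0,$$
that is, $P_k'\perp Q_1$. The projection formula
$$\Pi_WP=\Pi_VP-\frac{\langle P,Q_1\rangle}{\|Q_1\|^2}\,Q_1$$
now gives $Q_2'=\Pi_WP_2=Q_2$, and $\Pi_WP_k'=\Pi_VP_k'$ for $k\geqslant3$. Thus the primed matrices agree with the original ones at index 2, and from then on obey the original recurrence and stopping test. This proves the claim.

The original run is therefore one step longer than the new run, which gives (a). Its iterates $X_2,\dots,X_t$ lie in $X_2+W$, so (6) gives (b). Finally, (6) shows that the two runs have the same set $S$, and that
$$\|X-X_1\|^2=\|X-X_2\|^2+\|X_2-X_1\|^2\qquad(X\in S).$$
A point of $S$ is thus nearest to $X_1$ exactly when it is nearest to $X_2$, which gives (c). □

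In the theorems below, Algorithm 2.1 is run on $V=SSR^{n\times n}$ from a skew-symmetric $X_1$, so that $S=S_E$.

**Theorem 2.1.** *For every $X_1\in SSR^{n\times n}$, Algorithm 2.1 stops after at most*
$$\min\bigl(mp,\ n(n-1)/2\bigr)\leqslant\min(mp,n^2)$$
*iteration steps. If Problem I is consistent, the last iterate is a solution, and it is the unique solution nearest to $X_1$.*

**Proof.** The space $AVB$ lies in $R^{m\times p}$ and is a linear image of $V$, which has dimension $n(n-1)/2$. Apply Lemma 2.1(a) and (c). □

**Theorem 2.2.** *Let $X_1\in SSR^{n\times n}$. Problem I is inconsistent if and only if Algorithm 2.1 reaches an index $k$ with $Q_k=\mathbf 0$ and $R_k\ne\mathbf 0$.*

**Proof.** The run stops, and its last index $t$ is the only one with $Q_t=\mathbf 0$. If $R_t=\mathbf 0$, then $X_t$ solves Problem I. Conversely, if Problem I is consistent, then $R_t=\mathbf 0$ by Theorem 2.1. □

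**Theorem 2.3.** *Let Problem I be consistent, and let $X_1=A^{\mathrm T}H^{\mathrm T}B^{\mathrm T}-BHA$ with any $H\in R^{p\times m}$, for instance $X_1=\mathbf 0$. Then Algorithm 2.1 stops at the unique least-norm solution of Problem I.*

**Proof.** The matrix $X_1$ is skew-symmetric. For $X\in S_E$,
$$\langle X,X_1\rangle=2\langle X,A^{\mathrm T}H^{\mathrm T}B^{\mathrm T}\rangle=2\langle C,H^{\mathrm T}\rangle.$$
Hence $\|X-X_1\|^2-\|X\|^2$ is constant on $S_E$, and Theorem 2.1 gives the result. □

**Remark 2.1.** The relations on which [7] builds its proof are by-products here. Repeating the claim in Lemma 2.1 shows that every tail $X_k,\dots,X_t$ is itself a run, with the same set $S$. Applying (b), the definition of $W$ and (5) to that run gives
$$R_j\perp R_k,\quad Q_j\perp Q_k\quad(k<j\leqslant t),\qquad \langle X-X_k,Q_k\rangle=\|R_k\|^2\quad(X\in S).$$
These are Lemmas 2.2 and 2.3 of [7].

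## 3. The solution of Problem II

Let Problem I be consistent, let $X_0\in R^{n\times n}$, and put $K=(X_0-X_0^{\mathrm T})/2$. Since $K$ is the orthogonal projection of $X_0$ onto $SSR^{n\times n}$,
$$\|X-X_0\|^2=\|X-K\|^2+\|K-X_0\|^2\qquad(X\in S_E).$$
So Problem II asks for the point of $S_E$ nearest to $K$. By Theorem 2.1, *Problem II has a unique solution $\widehat X$, and Algorithm 2.1 started from $X_1=K$ stops at $\widehat X$.*

The formulation in [7] follows as well. The translation $\widetilde X=X-K$ maps $S_E$ bijectively onto the set of skew-symmetric solutions of
$$A\widetilde XB=C-AKB. \tag{7}$$
Hence $\widehat X=\widetilde X^*+K$, where $\widetilde X^*$ is the least-norm skew-symmetric solution of (7). Theorem 2.3, applied to (7), shows how to compute $\widetilde X^*$.

## 4. Examples for the iterative method

Take $A=(1,0,0)$ and $B=\mathrm{diag}(1,1,2)$, and abbreviate
$$[x,y,z]=\begin{pmatrix}0&x&y\\-x&0&z\\-y&-z&0\end{pmatrix}.$$
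Then $A[x,y,z]B=(0,x,2y)$, so $\dim AVB=2$ for $V=SSR^{3\times3}$.

**Example 1.** For $C=(0,1,1)$, the solutions of Problem I are the matrices $[1,\tfrac12,z]$. From $X_1=\mathbf 0$ we obtain
$$Q_1=[\tfrac12,1,0],\qquad X_2=[\tfrac25,\tfrac45,0],\qquad Q_2=[\tfrac{12}{25},-\tfrac6{25},0],\qquad X_3=[1,\tfrac12,0].$$
The hyperplane (6) is $x+2y=2$. The first step projects onto it, and the second moves inside it to the least-norm solution. The bound in Lemma 2.1(a) is attained.

**Example 2.** For $C=(1,1,0)$ and $X_1=\mathbf 0$ we obtain
$$Q_1=[\tfrac12,0,0],\qquad X_2=[2,0,0],\qquad R_2=(1,-1,0),\qquad Q_2=\mathbf 0.$$
By Theorem 2.2, Problem I is inconsistent.

**Example 3.** Take $C$ as in Example 1, and let $X_0$ have the entry 2 in position $(2,3)$ and zeros elsewhere. Then $K=[0,0,1]$. The run from $K$ has the same residuals and directions as in Example 1, and it stops at $\widehat X=[1,\tfrac12,1]$.
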